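\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dL}{\textsf{dL}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\relu}{ReLU}

\begin{document}
\title{Computing Infinite-Horizon Crash Probabilities of Neural Car Control with Finitely Many Rational Accelerations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Infinite-Horizon Crash Probabilities of Neural Car Control}
\institute{}
\maketitle

\begin{abstract}
This article shows how to compute, to any precision and for any number of cars, the probability that neural car control \emph{ever} leads to a crash.
We assume periodic control, finitely many rational accelerations, and semialgebraic drivers with finite memory, such as shielded ReLU networks or cars that brake at random.
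Initial states are sampled uniformly with continuously distributed gaps, and an episode ends when a gap exceeds a given range.
No robustness or stability is assumed.
For deterministic drivers, the probability of a crash after period $N$ decays polynomially in $N$.
We then analyse the \emph{Euler crashes} that Prebet, Teuber and Platzer observed in the ABZ'25 case study.
Suppose that ReLU networks make all gap-dependent decisions.
For almost all weights, car lengths and ranges, the infinite-horizon crash probability of an Euler simulator in exact arithmetic converges to that of the continuous model, provided its resolution runs through the multiples of an explicit integer.
Neither ``almost all'' nor the divisibility condition can be dropped.
With the constants of the case study, there is a scenario in which an open set of networks never crashes in the model but crashes with probability one at $10,100,1000,\dots$ steps per second.
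\end{abstract}

\section{Introduction}
This paper gives a complete method for quantifying the safety of neural network (NN) car controllers with discrete actions on trips of unbounded length.
Its starting point is the study of the ABZ'25 highway challenge by Prebet, Teuber and Platzer~\cite{PTP}.
They prove a control envelope safe in differential dynamic logic (\dL) and check NNs against it.
Their NNs fail the check.
For one of them the verifier returns 14,917 counterexample regions, from which 538 crashes are obtained in the default simulator.
For another, some simulated crashes turn out to be \emph{Euler crashes}, which disappear at a finer integration step.

Two questions remain.
How unsafe is an NN that leaves the envelope?
Finite simulations bound its crash probability from below and invariants bound it from above, but in general there is no reason for the bounds to meet.
And does refining the simulator remove the numerical part of the \emph{model-to-simulation} (\emph{model2sim}) gap?
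The usual convergence theorem only applies once the trip length is fixed.

\paragraph{Contributions.}
We consider any number of cars with speed limits, periodic control, finitely many rational accelerations, semialgebraic finite-memory drivers, a bounded range and continuously distributed initial gaps (Section~\ref{sec:model}).
For this class we provide:
\emph{i)}~An algorithm that computes the infinite-horizon crash probability to any precision, in the continuous model and in every Euler simulator, and a polynomial bound on late crashes for deterministic drivers (Theorem~\ref{thm:prob}).
\emph{ii)}~Computable invariants, inductive up to a null set, that capture all but an arbitrarily small volume of the states that are safe against adversarial drivers. This holds for two cars, and for any number of cars if speed limits are never reached (Theorem~\ref{thm:adv}).
\emph{iii)}~A proof that Euler crashes vanish on the infinite horizon for almost all parameters and along the multiples of an explicit resolution (Theorem~\ref{thm:euler}).
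\emph{iv)}~Two counterexamples showing that both restrictions in \emph{iii)} are needed (Theorem~\ref{thm:persist}).

All results rest on one observation.
Modulo a lattice, the gaps between the cars perform a rotation of a torus, and no driver can influence it except by reaching a speed limit.
For almost every rotation, backward reachability analysis reaches its fixed point, up to a null set, after finitely many steps.
Theorem~\ref{thm:core} bounds this number of steps outside a small set of rotations.

\paragraph{Related Work.}
Checking an NN against a \dL{} envelope~\cite{TMP,PTP} is sound on an infinite horizon, but it tests only a sufficient condition.
With real-valued NN outputs, reachability is undecidable even for trivial plants~\cite{SZ}.
Unlike the completeness results in~\cite{Fr,Liu,AP}, ours needs no robustness.
It covers safe systems that crash under arbitrarily small perturbations (Section~\ref{sec:persist}).
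Approximating a probability from both sides is the scheme of decisive Markov chains~\cite{ABM}, which has been applied to hybrid systems with strong resets~\cite{BBRRV}.
Unlike these works, we need neither such resets nor a decision procedure for the states that cannot reach the target.

Several ingredients have precedents.
Lattices of reachable states are familiar from quantized control~\cite{BMP}.
Finite stabilisation over a single rotation is known for certain piecewise translations~\cite{BK,Volk}.
Iterating a recurrence time once per automaton state comes from the theory of almost periodic sequences~\cite{MSU}, which yields decision procedures for individual codings of torus rotations~\cite{BKNOVW}.
First-order properties of Sturmian words are decidable uniformly in the angle~\cite{H}.
Our addition is a bound that is uniform over all but a small volume of rotations, in every dimension, together with its consequences for verification and simulation.
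Finally, explaining the error of an integrator by a change of variables is a standard device of numerical analysis~\cite{HLW}.

\section{Background}
This section collects the tools we need on semialgebraic sets (Section~\ref{sec:semi}) and on rotations (Section~\ref{sec:rot}).
A small example first shows why rotations appear.

\paragraph{Example.}
An ego car starts at speed $20$ behind a car of constant speed $20+\theta$, where $0<\theta<1$.
Once per second it picks an acceleration $a\in\{-5,0,5\}$.
Let $d$ be the gap, $w$ the front speed minus the ego speed, and $e=d-w/2$.
One period gives $d^+=d+w-a/2$ and $w^+=w-a$, so $e^+=e+w$.
Since $w\equiv\theta \pmod 5$, the residue of $e$ modulo $5$ advances by $\theta$ in every period, whatever the controller does.
If the gap is bounded, the rest of the state takes finitely many values.

\subsection{Semialgebraic Sets}\label{sec:semi}
All semialgebraic sets and maps are defined over $\mathbb{Q}$ and may have additional coordinates with finite range.
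A semialgebraic set is null iff its interior is empty.
If it is bounded, its volume can be computed to any precision by counting grid cubes, because its boundary is null.
Constants in $O(\cdot)$ may depend on the system under study, including its NNs.

\begin{definition}[Tame Families]
A family $(Y_N)_{N\ge2}$ of subsets of a fixed space is \emph{tame} if $Y_N$ is a Boolean combination of sign conditions on $N^{O(1)}$ integer polynomials of degree $O(1)$ with coefficients of absolute value $N^{O(1)}$.
\end{definition}

We use three published results, each for a fixed number of variables.
\begin{description}
\item[(F1)] Quantifier elimination over the reals is effective.
From $s$ integer polynomials of degree $O(1)$ and bit size $b$, it produces $s^{O(1)}$ polynomials of degree $O(1)$ and bit size $O(b)$~\cite[Thm.~14.16]{BPR}.
Hence a fixed first-order formula turns tame families into tame families.
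\item[(F2)] If $H\neq0$ has degree at most $\Delta$, then $|H|\le\delta\sup_{[0,1]^k}|H|$ holds on a subset of $[0,1]^k$ of volume at most $C\delta^{1/\Delta}$, where $C$ depends only on $k$ and $\Delta$~\cite{BG}.
\item[(F3)] If $H\neq0$ has degree at most $\Delta$, then the points of a fixed box within distance $\delta\le1$ of its zero set have volume at most $C\delta$, where $C$ depends only on the box and $\Delta$~\cite{Wo}.
\end{description}

\begin{lemma}[Thin Sections Are Rare]\label{lem:thin}
Let $Y_N\subseteq[0,1)^k\times[0,1)^r$ be tame.
There is a constant $c$ such that, for all $N\ge2$ and $0<\delta<1$, the following holds for all $p$ outside a set of volume $N^c\delta^{1/c}$:
the section $\{x:(p,x)\in Y_N\}$ is null or contains an open cube of side $\delta$.
\end{lemma}
\begin{proof}
Let $\varphi_N(p)\in[0,1]$ be the supremum of the sides of the open axis-parallel cubes in the section, or $0$ if there is none.
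The exceptional $p$ satisfy $0<\varphi_N(p)\le\delta$.
By (F1) the graphs of the $\varphi_N$ form a tame family.
A graph has empty interior, so each of its points is a zero of one of its nonzero defining polynomials $H(p,y)$.
Since $\varphi_N(p)>0$, we may divide $H$ by a power of $y$ and assume that $H(\cdot,0)$ is not the zero polynomial.
Then
\[|H(p,0)|=|H(p,0)-H(p,\varphi_N(p))|\le N^{O(1)}\delta .\]
By equivalence of norms, the supremum on $[0,1]^k$ of the absolute value of a nonzero integer polynomial of bounded degree is bounded away from $0$.
Apply (F2) to $H(\cdot,0)$ and sum over the $N^{O(1)}$ polynomials $H$. \qed
\end{proof}

\subsection{Rotations of the Torus}\label{sec:rot}
We identify $\T^r=\R^r/\Z^r$ with $[0,1)^r$.
The following routine estimate says that most rotations visit every small cube quickly.

\begin{lemma}[Hitting Time]\label{lem:hit}
Let $\theta$ be uniform on $\T^r$ and $0<\delta<1$.
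With probability at least $1-2r(3/\delta)^{3r}/K$, the points $\theta,2\theta,\dots,K\theta$ meet every open cube of side $\delta$ in $\T^r$.
\end{lemma}
\begin{proof}
Put $\mu=\lceil2/\delta\rceil\le3/\delta$.
Every cube of side $\delta$ contains one of the $\mu^r$ open grid cubes of side $1/\mu$.
Fix such a grid cube $I$.

The $m$-th Fourier coefficient of the indicator of an interval is at most $1/(\pi|m|)$ in absolute value.
For $r=1$ and $u=\gcd(j,l)$, the covariance of $1_I(j\theta)$ and $1_I(l\theta)$ is therefore at most $\sum_{m\ne0}u^2/(\pi^2m^2jl)=u^2/(3jl)$ in absolute value.
For general $r$ the coordinates are independent, and the bound is multiplied by $r$.
Moreover,
\[\sum_{j,l\le K}\frac{\gcd(j,l)^2}{jl}\le\sum_{u\le K}\Big(1+\ln\frac Ku\Big)^2\le K\int_0^1(1-\ln y)^2\,dy=5K .\]
So the number of visits to $I$ has mean $K\mu^{-r}$ and variance at most $2rK$.
By Chebyshev's inequality it is zero with probability at most $2r\mu^{2r}/K$.
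Sum over $I$. \qed
\end{proof}

\section{A Highway Model with Discrete Actions}\label{sec:model}
This section describes the plant (Section~\ref{sec:plant}), the drivers (Section~\ref{sec:drivers}) and the simulator (Section~\ref{sec:sim}).
The plant is that of~\cite{PTP} with any number of cars.
In contrast to their \dL{} model, accelerations and reaction times come from finite sets.

\subsection{Modelling the Plant}\label{sec:plant}
There are $n\ge2$ cars with speeds $v\in[0,V]^n$ and signed gaps $d\in\R^{n-1}$, where $d_i$ is the position of car $i+1$ minus that of car $i$.
Put $(Wv)_i=v_{i+1}-v_i$.
The control period, the speed limit $V$ and the elements of the finite set $A$ of accelerations are rational.
We choose units in which the period is $1$, $V\in\Z$ and $A\subseteq\Z$, and define
\[M_0=\operatorname{lcm}\{|a|:a\in A,\ a\neq0\}.\]
During a period with accelerations $a\in A^n$, the cars move according to
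\begin{equation}\label{eq:plant}
v(\tau)=\clip(v+\tau a),\qquad d(\tau)=d+\int_0^\tau Wv(\tau')\,d\tau'\qquad(0\le\tau\le1),
\end{equation}
where $\clip$ projects each coordinate onto $[0,V]$.

\subsection{Modelling the Drivers}\label{sec:drivers}
A state $z=(\omega,d,v,q)$ also contains a memory value $q$ from a finite set $Q$ and a vector $\omega$ of constant parameters.
The latter ranges over a half-open rational box $\Omega$ and may have no coordinates at all.
In each period a \emph{seed} $\xi$ is drawn independently from a finite set, with positive rational probabilities.
A semialgebraic map
\[\pi(\omega,d,v,q,\xi)=(a,q^+)\in A^n\times Q,\]
called the \emph{driver}, then chooses for all cars.
It is \emph{deterministic} if there is only one seed.

This covers ReLU networks followed by an argmax, whose weights are rational or part of $\omega$.
It also covers polynomial monitors and shields, semialgebraic car-following laws rounded to $A$, and random emergency braking.
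Through seeds and memory, brake force and reaction time may vary within finite sets.

Collisions are measured by a semialgebraic \emph{clearance} $g(d,q)$ that is Lipschitz in $d$.
On a single lane $g=\min_id_i$.
Discrete lanes can be stored in $q$.
The car length $L$ and the range $R$ are rational constants or coordinates of $\omega$.
A period ends the run with a \emph{crash} if $g(d(\tau),q^+)<L$ for some $\tau\in[0,1]$.
Otherwise it ends the run with an \emph{escape} if $\|d(1)\|_\infty>R$.
If neither happens, the run continues.
Runs therefore live in the bounded set
\[X=\Omega\times[-\bar R,\bar R]^{n-1}\times[0,V]^n\times Q,\]
where $\bar R$ is a rational upper bound for $R$.
We write $z_t$ for the state after $t$ periods.

A car is \emph{free} if its speed is not an integer.
The set $F$ of free cars is the \emph{phase} of the state.
Integer speeds stay integers at the ends of periods, and a free car stays free until it reaches speed $0$ or $V$.
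So the phase can only shrink, and it changes at most $n$ times.
On each phase, \emph{volume} means Lebesgue measure in $\omega$, $d$ and the free speeds, times counting measure in the other coordinates.

The initial state $z_0$ is uniform on a semialgebraic set of positive volume in one phase.
Thus gaps are continuously distributed, while a speed may be continuously distributed or fixed at an integer.
We write $\kappa$ for the probability that the run ever crashes, and $\kappa_N$ for the probability that it crashes within $N$ periods.

\subsection{Modelling the Simulator}\label{sec:sim}
The \emph{simulator of resolution $M$} replaces~\eqref{eq:plant} by $M$ Euler steps of size $h=1/M$, in exact arithmetic:
\begin{equation}\label{eq:euler}
(d,v)\ \mapsto\ \big(d+hWv,\ \clip(v+ha)\big).
\end{equation}
It tests for a crash at $\tau=0,h,\dots,1$ and is otherwise unchanged.
We call the system with~\eqref{eq:plant} the \emph{model}.
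Sections~\ref{sec:inv} and~\ref{sec:results} apply to the model and to each simulator alike.

\section{Deriving Invariants}\label{sec:inv}
We first isolate the structure seen in the example (Section~\ref{sec:lattice}) and construct invariants for it (Section~\ref{sec:stab}).
We then show that every phase of the highway has this structure (Section~\ref{sec:phases}).

\subsection{Lattice Systems}\label{sec:lattice}
\begin{definition}[Lattice Systems]
A \emph{lattice system} has states $(p,x,s)\in P\times\T^r\times S$, where $P=[0,1)^k$ and $S$ is finite.
It has a semialgebraic \emph{exit set} $E$ and a semialgebraic, possibly nondeterministic, transition relation.
All transitions have the form
\[(p,x,s)\to(p,\,x+\Theta p,\,s')\]
for one fixed integer $r\times k$ matrix $\Theta$ of rank $r$.
\end{definition}
We call $p$ the \emph{static part}.
The states with a given $p$ form a \emph{fibre}.
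Let $B_N$ be the set of states from which $E$ can be reached in at most $N$ transitions.
Put $B_\infty=\bigcup_NB_N$ and $B_N(p,x)=\{s:(p,x,s)\in B_N\}$.
Define
\begin{align*}
G_N&=\{p:\ B_{N+1}(p,x)=B_N(p,x)\text{ for almost every }x\},\\
J_N&=\{(p,x,s):\ p\in G_N\}\setminus B_N .
\end{align*}
The set $J_N$ avoids $E$.
It is inductive up to a null set, because $J_N\cap B_{N+1}$ is null and all successors of $J_N\setminus B_{N+1}$ lie in $J_N$.

\subsection{Stabilisation}\label{sec:stab}
\begin{theorem}[Stabilisation]\label{thm:core}
For every lattice system:
\begin{enumerate}
\item The sets $B_N$, $G_N$ and $J_N$ are computable and form tame families.
\item $G_N\subseteq G_{N+1}$, and $B_\infty=B_N$ almost everywhere on the fibre of each $p\in G_N$. In particular, $J_N\cap B_\infty$ is null.
\item $\vol(P\setminus G_N)=O(N^{-\alpha})$ for some $\alpha>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
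(1) Consider the points $x+j\Theta p-m$ with $0\le j\le N$, $m\in\Z^r$ and $\|m\|=O(N)$.
The signs of their coordinates determine which of them lie in $[0,1)^r$.
The signs of the defining polynomials of the system at these points then determine $B_N(p,x)$.
So $(B_N)$ is tame, and so are the families $\{(p,x):|B_N(p,x)|\ge i\}$.
The condition $p\in G_N$ says that a semialgebraic set has empty interior, which is first-order.
Now use (F1).

(2) Fix $p$, put $\theta=\Theta p$, and omit $p$ from the notation.
For $S'\subseteq S$, let $\Phi_x(S')$ consist of $B_0(x)$ and all $s$ such that $(x,s)$ has a transition to some $(x+\theta,s')$ with $s'\in S'$.
Then
\begin{equation}\label{eq:rec}
B_{N+1}(x)=\Phi_x\big(B_N(x+\theta)\big).
\end{equation}
Translations preserve null sets.
So $B_{N+1}=B_N$ almost everywhere implies $B_{N+2}=B_{N+1}$ almost everywhere, and (2) follows by induction.

(3) If $r=0$, fibres have $|S|$ states and $G_{|S|}=P$.
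Let $r\ge1$ and put
\[m_N(p)=\operatorname*{ess\,sup}_x|B_N(p,x)|\in\{0,\dots,|S|\}.\]
This number is nondecreasing in $N$.
Let $N\ge2$ and $0<\gamma\le1/2$.
Since $\Theta$ is an integer matrix of rank $r$, the angle $\theta$ is uniform on $\T^r$ when $p$ is uniform on $P$.
Choose first $\delta$ by Lemma~\ref{lem:thin} and then $K$ by Lemma~\ref{lem:hit}.
This gives $N+K\le(N/\gamma)^c$ for a constant $c$, and the following for all $p$ outside a set of volume $\gamma$:
\begin{itemize}
\item[(a)] The set $\{x:|B_N(x)|\ge m_N(p)\}$ contains an open cube $I$ of side $\delta$.
\item[(b)] For every $x$ there is $j\in\{1,\dots,K\}$ with $x+j\theta\in I$.
\end{itemize}
For (a), Lemma~\ref{lem:thin} is applied to the $|S|+1$ families $\{|B_N|\ge i\}$.
The set in (a) is not null by the definition of $m_N$.

We claim that for such $p$
\begin{equation}\label{eq:alt}
m_{N+K}(p)>m_N(p)\qquad\text{or}\qquad p\in G_{N+K}.
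\end{equation}
Suppose $m_{N+K}(p)=m_N(p)$.
For almost every $y\in I$ we have $|B_{N+K}(y)|\le m_N(p)\le|B_N(y)|$, and hence
\[B_N(y)=B_{N+1}(y)=\dots=B_{N+K}(y).\]
For almost every $x$, the point $y=x+j\theta$ from (b) has this property.
Let $\Psi=\Phi_x\circ\Phi_{x+\theta}\circ\dots\circ\Phi_{x+(j-1)\theta}$.
Both $N+K-j$ and $N+K+1-j$ lie between $N$ and $N+K$, so~\eqref{eq:rec} gives
\[B_{N+K+1}(x)=\Psi\big(B_{N+K+1-j}(y)\big)=\Psi\big(B_{N+K-j}(y)\big)=B_{N+K}(x).\]
This proves~\eqref{eq:alt}.

Start with $N_0=2$ and apply~\eqref{eq:alt} in $|S|+1$ consecutive rounds, with $N_{i+1}=N_i+K_i\le(N_i/\gamma)^c$.
The last index is at most $\gamma^{-c'}$ for a constant $c'$.
The first alternative can hold in at most $|S|$ rounds.
Therefore $\vol(P\setminus G_N)\le(|S|+1)\gamma$ whenever $N\ge\gamma^{-c'}$.
For large $N$ take $\gamma=N^{-1/c'}$. \qed
\end{proof}

\subsection{The Phases of the Highway}\label{sec:phases}
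\begin{lemma}[Lattice Coordinates]\label{lem:coord}
Consider the states of one phase, the periods that neither end the run nor change the phase, and any semialgebraic exit set.
They form a lattice system after a piecewise affine change of coordinates that multiplies volume by a constant.
\end{lemma}
\begin{proof}
Put $D=2M_0$ for the model and $D=M^2$ for the simulator.
Write $\{\cdot\}$ for the fractional part.
In the model, a car travels $v_i+a_i/2$ if it meets no speed limit.
A car with integer speed that meets a limit travels $v_i^2/(2|a_i|)$ or $V-(V-v_i)^2/(2a_i)$.
In the simulator, a car that stays free travels $v_i$ plus a multiple of $h^2$, and a car with integer speed travels a multiple of $h^2$.
So if the phase does not change, car $i$ advances by $\{v_i\}$ modulo $D^{-1}\Z$, and $\{v_i\}$ is preserved.

Choose a reference car $j$, taking one that is not free if possible.
For $i\ne j$ let $y_i$ be the position of car $i$ relative to car $j$.
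The map $d\mapsto y$ is linear and invertible.
Define the coordinates as follows.
\begin{itemize}
\item $x$ lists $\{Dy_i\}$ for the free cars $i\ne j$.
\item $p$ lists $\omega$ rescaled to the unit box, $\{v_i\}$ for the free cars, and $\{Dy_i\}$ for the other cars $i\neq j$.
\item $s$ lists $q$ and the integer parts of all $v_i$ and $Dy_i$.
\end{itemize}
Since $X$ is bounded, $s$ has finite range.
The part $p$ is preserved, and $x_i$ advances by $D(\{v_i\}-\{v_j\})$.
These increments are linearly independent integer linear forms in $p$.
Triples $(p,x,s)$ that encode no state of the phase get no transitions and are ignored. \qed
\end{proof}

Theorem~\ref{thm:core} speaks about volume.
The next lemma converts volume into probability.

\begin{lemma}[Density]\label{lem:dens}
For measurable $Y\subseteq X$, the probability that the run has not ended after $t$ periods and that $z_t\in Y$ is $O((t+1)^n\vol Y)$.
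\end{lemma}
\begin{proof}
The initial distribution has bounded density.
Suppose that some mass enters a phase at a given time with density at most $b$ in lattice coordinates.
While it stays in the phase, $(p,x)$ evolves by a volume-preserving bijection that does not depend on the driver.
So the marginal density of $(p,x)$ remains at most $|S|b$, and hence so does the density of $(p,x,s)$.

Now consider a period that changes the phase.
For fixed accelerations it adds a function of $v$ to $d$, which preserves volume.
It then shifts each speed or replaces it by $0$ or $V$.
Speeds are bounded and there are finitely many discrete choices, so this period multiplies a density bound by $O(1)$.
There are at most $n$ changes of phase, and $O((t+1)^n)$ ways to choose them and their times. \qed
\end{proof}

\section{Verification Results}\label{sec:results}
We now apply the invariants, first with random seeds (Section~\ref{sec:random}) and then with seeds chosen by an adversary (Section~\ref{sec:adv}).

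\subsection{Computing the Crash Probability}\label{sec:random}
In each phase, let $E$ consist of the states from which some seed causes a crash, an escape or a change of phase in the next period.
We say that such a period \emph{exits} the phase.
Let $B_N$, $B_\infty$ and $J_N$ now denote the unions of the corresponding sets over all phases.
A run is \emph{resolved at time $N$} if it has ended within $N$ periods or $z_N\in J_N$.
Let $\rho_N$ be the probability that it is not.

\begin{theorem}[Crash Probability]\label{thm:prob}
For every system of Section~\ref{sec:model}, in the model and in each simulator,
\[\kappa_N\le\kappa\le\kappa_N+\rho_N\qquad\text{and}\qquad\rho_N\to0 .\]
There is an algorithm that, given the system and a rational $\varepsilon>0$, computes $\kappa$ to within $\varepsilon$.
If the driver is deterministic, then $\rho_N=O(N^{-\alpha})$ for some $\alpha>0$ that depends on the system.
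\end{theorem}
\begin{proof}
By Theorem~\ref{thm:core} and Lemma~\ref{lem:dens}, almost every run has two properties.
No $z_t$ lies in any of the null sets $J_N\cap B_\infty$, and the static part of every $z_t$ lies in some $G_N$.
We consider only such runs.

If $z_t\in J_N$, then $z_t\notin B_\infty$.
The run then stays outside $B_\infty$, never exits its phase, and keeps its static part.
Since the sets $G_N$ increase,
\begin{equation}\label{eq:resolved}
\begin{gathered}
z_t\in J_N\text{ implies that the run never ends}\\
\text{and is resolved at all times }\ge\max(t,N).
\end{gathered}
\end{equation}
This proves $\kappa_N\le\kappa\le\kappa_N+\rho_N$ and shows that $\rho_N$ is nonincreasing.

\emph{Convergence.}
Let $\eta>0$ be the least probability of a seed.
From any state in $B_N$, the run exits its phase within $N+1$ periods with probability at least $\eta^{N+1}$.
A run exits at most $n+1$ times.
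By the conditional Borel--Cantelli lemma, it almost surely visits each $B_N$ only finitely often.
A run that never ends eventually stays in one phase, with a static part in some $G_N$.
After its last visit to $B_N$ it is in $J_N$.
By~\eqref{eq:resolved}, almost every run is resolved at all large times, so $\rho_N\to0$.

\emph{Algorithm.}
For each sequence of $N$ seeds, the initial states that crash within $N$ periods form a computable semialgebraic set.
So do those that are unresolved at time $N$.
Hence $\kappa_N$ and $\rho_N$ can be computed to any precision.
Increase $N$ until an approximation of $\rho_N$ to within $\varepsilon/8$ is below $\varepsilon/4$.
Then output $\kappa_N$ to within $\varepsilon/2$.

\emph{Rate.}
Let the driver be deterministic and $0<\varepsilon\le1/2$.
We construct times $t_j\le\varepsilon^{-O(1)}$ such that, outside probability $j\varepsilon$, the run is resolved at time $t_j$ or has changed phase at least $j$ times by then.
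Put $t_0=0$.
Given $t_j$, Lemma~\ref{lem:dens} and Theorem~\ref{thm:core}(3) give $N\le((t_j+1)/\varepsilon)^{O(1)}$ with the following property.
Outside probability $\varepsilon$, the run has ended by time $t_j$ or the static part of $z_{t_j}$ lies in $G_N$.
In the latter case $z_{t_j}\in J_N$ or $z_{t_j}\in B_N$.
If $z_{t_j}\in J_N$, then~\eqref{eq:resolved} applies.
If $z_{t_j}\in B_N$, the run exits its phase within $N+1$ periods, because it is deterministic.
So $t_{j+1}=t_j+N+1$ works.
There are at most $n$ changes of phase, hence $\rho_{t_{n+1}}\le(n+1)\varepsilon$.
As $\rho_N$ is nonincreasing, the rate follows. \qed
\end{proof}

Faster than polynomial decay is impossible.
Take two idling cars with speeds $20$ and $20-\theta$, where $\theta$ is uniform on $(0,1)$, with a gap in $[50,100]$ and $L=5$.
Then $\kappa-\kappa_N$ is of order $1/N$.

\subsection{Adversarial Drivers}\label{sec:adv}
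A \dL{} model treats the other cars as adversaries.
Accordingly, let $U_N$ be the semialgebraic set of states from which \emph{some} sequence of seeds causes a crash within $N$ periods, and let $U=\bigcup_NU_N$.

\begin{theorem}[Almost Complete Invariants]\label{thm:adv}
Consider a system of Section~\ref{sec:model} in which $n=2$ or no free car ever reaches a speed limit.
Given a rational $\varepsilon>0$, one can compute $N$ and a semialgebraic set $J\subseteq X$ such that:
\begin{enumerate}
\item From almost every state of $J$, every seed leads to an escape or back into $J$. Moreover, $J\cap U$ is null.
\item $\vol\big(X\setminus(J\cup U_N)\big)\le\varepsilon$.
\end{enumerate}
In particular, the fraction of initial states from which a crash is possible can be computed to any precision.
\end{theorem}
\begin{proof}
In phase $\emptyset$ the fibres are finite, of bounded size, and closed under transitions.
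So $U=U_N$ in this phase for all $N$ beyond a computable bound.
We consider only such $N$.

The \emph{descendants} of a fibre $Z$ in a nonempty phase are $Z$ itself and, if $n=2$ and both cars are free, the two fibres of phases $\{1\}$ and $\{2\}$ with static parts $(\omega,\{v_1\})$ and $(\omega,\{v_2\})$.
By the hypothesis and the coordinates of Lemma~\ref{lem:coord}, every transition from $Z$ leads into a descendant or into phase $\emptyset$.
Transitions into a descendant are piecewise translations of the torus coordinate.
They therefore pull null subsets of the descendant back to null subsets of $Z$.

Call $Z$ \emph{$N$-stable} if $U_{N+1}=U_N$ almost everywhere on each of its descendants.
Fibres of phase $\emptyset$ count as $N$-stable.
A state lies in $U_{N+1}$ iff it can crash in the next period or has a successor in $U_N$.
Hence an $N$-stable fibre is $(N+1)$-stable, and $U=U_N$ almost everywhere on it.
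Let $J$ be the union of the $N$-stable fibres minus $U_N$.
This is a computable semialgebraic set.
It satisfies (1), because descendants of $N$-stable fibres are $N$-stable and $J\cap U_{N+1}$ is null.

It remains to show that almost every fibre is $N$-stable for some $N$, since a search over $N$ then achieves (2).
We use induction on the number of free cars.
For each $N'$, apply Theorem~\ref{thm:core} to the phase with the following exit set: the states that can, in one period, crash or move to a state of $U_{N'}$ in a smaller phase.
These are countably many lattice systems.
So for almost every fibre $Z$ there is an $N'$ such that its other descendants are $N'$-stable, and an $N$ such that its static part lies in $G_N$ for that exit set.
Almost everywhere on $Z$ we then have $U=B_\infty=B_N\subseteq U_{N+N'+1}$.
Thus $Z$ is $(N+N'+1)$-stable. \qed
\end{proof}

\section{The Model2Simulation Gap}
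By Theorem~\ref{thm:prob}, the difference between the crash probabilities of model and simulator can be computed for every rational NN and every resolution.
We now ask whether it tends to zero.
It does so generically along suitable resolutions (Section~\ref{sec:vanish}), but not in general (Section~\ref{sec:persist}).

\subsection{When Euler Crashes Vanish}\label{sec:vanish}
At suitable resolutions the error of the simulator does not accumulate.
It acts like a bias in the measured gaps.

\begin{lemma}[Euler Error as Sensor Bias]\label{lem:shear}
Let $M$ be a multiple of $M_0$, and put $\tilde d=d+\frac h2Wv$ along a run of the simulator.
\begin{enumerate}
\item In a period without a change of phase, $(\tilde d,v)$ follows~\eqref{eq:plant} exactly at $\tau=0,h,\dots,1$.
\item If model and simulator start in the same state and use the same accelerations, then at all step times their speeds agree and their gaps differ by $O(h)$, uniformly in time.
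\end{enumerate}
\end{lemma}
\begin{proof}
The speeds in~\eqref{eq:euler} are exact at the step times.
A step from $v$ to $v^+$ adds $hW(v+v^+)/2$ to $\tilde d$, which is the trapezoidal rule for~\eqref{eq:plant}.
The rule is exact unless a car reaches a speed limit strictly inside the step, in which case its error is $O(h^2)$.
A car with integer speed reaches a limit at a time in $|a_i|^{-1}\Z\subseteq h\Z$.
So only free cars cause errors, and each does so at most once, in a period that changes the phase.
Both claims follow, since $\tilde d-d=O(h)$. \qed
\end{proof}

We need drivers whose parameters can absorb this bias.
Let $\omega=(\omega_0,L,R)$, where $\pi$ depends on $\omega$ only through $\omega_0$.
We call $\pi$ \emph{shear-closed} if there are volume-preserving affine maps $\sigma_u$ with $\sigma_u=\mathrm{id}+O(u)$ on bounded sets and
\[\pi(\sigma_u\omega_0,d,v,q,\xi)=\pi(\omega_0,d-uWv,v,q,\xi).\]
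This holds if the gaps are read only by ReLU networks with inputs $(d,v)$ and $\omega_0$ lists their weights.
Indeed, for a first layer $K_dd+K_vv+b$, let $\sigma_u$ replace $K_v$ by $K_v-uK_dW$.
Any other driver becomes shear-closed if it reads $d-\lambda Wv$ in place of $d$, with a sensor latency $\lambda$ as parameter.

The \emph{outcome} of a run records whether it crashes, escapes or never ends, and in which period it ends.
We run the model and all simulators from the same initial state and with the same seeds.

\begin{theorem}[Euler Crashes Vanish]\label{thm:euler}
Consider a system of Section~\ref{sec:model} with parameters $\omega=(\omega_0,L,R)$ and a shear-closed driver.
Let $\delta_M$ be the probability, over parameters, initial state and seeds, that for some multiple $M'\ge M$ of $M_0$ the simulator of resolution $M'$ and the model have different outcomes.
Then $\delta_M\to0$.
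If the driver is deterministic, then $\delta_M=O(M^{-\beta})$ for some $\beta>0$.

Consequently, conditional on almost every $\omega$, the crash probability of the simulator converges to that of the model along the multiples of $M_0$.
The convergence is uniform over all horizons, including the infinite one.
\end{theorem}
\begin{proof}
Fix $N\ge2$ and a sufficiently large constant $c$.
Call a run of the model \emph{borderline} if one of the following happens during its first $N$ periods:
\begin{itemize}
\item Some $z_t$ is within $c/M$ of the boundary of a decision region of $\pi$.
\item In some period, the least clearance is within $c/M$ of $L$, or $\|d(1)\|_\infty$ is within $c/M$ of $R$.
\item $z_N$ is within $c/M$ of the boundary of $J_N$.
\end{itemize}
Distances and boundaries refer to the continuous coordinates of the phase.
The first and third events confine a state to a set of volume $N^{O(1)}/M$, by (F3) and tameness.
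The second confines it to a set of volume $O(1/M)$, because $L$ and $R$ are coordinates.
By Lemma~\ref{lem:dens}, a run is borderline with probability at most $N^{O(1)}/M$.

Take a run of the model that is not borderline and is resolved at time $N$.
Let $M'\ge M$ be a multiple of $M_0$ and $h=1/M'$.
By Lemma~\ref{lem:shear}(2) and induction over periods, the simulator makes the same decisions as the model during the first $N$ periods.
Their least clearances in each period differ by $O(h)$, since $g$ is Lipschitz and speeds are bounded.
So if either run ends within $N$ periods, both have the same outcome.

Otherwise $z_N\in J_N$, and by~\eqref{eq:resolved} the run of the model almost surely never ends.
Choose a constant $c_1$ such that replacing $d$ by $d+\frac h2Wv$ changes the clearance and $\|d\|_\infty$ by at most $c_1h$.
Define the \emph{shadow} of a simulator state $((\omega_0,L,R),d,v,q)$ as
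\[\big((\sigma_{h/2}\,\omega_0,\ L+c_1h,\ R-c_1h),\ d+\tfrac h2Wv,\ v,\ q\big).\]
The shadow $\tilde z$ of the simulator state at time $N$ is within $O(h)$ of $z_N$.
The run is not borderline and $c$ is large, so $\tilde z\in J_N$.

Almost surely $\tilde z$ avoids the null set $J_N\cap B_\infty$.
To see this, fix $M'$ and the first $N$ decisions, for which there are countably many choices.
The map $z_0\mapsto\tilde z$ then acts on $\omega$ by a volume-preserving map, adds a function of the initial speeds to $d$, and shifts or saturates each speed.
By Fubini's theorem, it pulls null sets back to null sets.

Hence the run of the \emph{model} from $\tilde z$ never crashes, escapes or changes phase.
Since $\pi$ is shear-closed, it makes the same decision in a simulator state and in its shadow.
By Lemma~\ref{lem:shear}(1) and induction, the run from $\tilde z$ is the shadow of the simulator run at all later step times.
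By the choice of $c_1$, the simulator run never crashes or escapes either.
The outcomes again agree, so
\[\delta_M\le\rho_N+N^{O(1)}/M .\]
Let $N$ be a small power of $M$ and use Theorem~\ref{thm:prob}.
This gives $\delta_M\to0$ and the rate.
In particular, almost surely the outcomes agree for all large multiples of $M_0$.
The last statement follows from Fubini's theorem and dominated convergence. \qed
\end{proof}

The proof does not keep the simulator close to the original run of the model.
After time $N$ the two may take different actions, and only their outcomes agree.

\subsection{When Euler Crashes Persist}\label{sec:persist}
We use the constants of the case study~\cite{PTP}: period $1$, $V=40$, $L=5$, $R=200$, acceleration $5$, and braking at $-3$ or $-5$.
Thus $M_0=15$.
Car~1 is the ego car and drives behind car~2.
Its NN chooses the largest of three outputs for braking, idling and accelerating.
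Ties go to the lower acceleration.

\begin{theorem}[Persistent Euler Crashes]\label{thm:persist}
With these constants there are deterministic two-car scenarios with the following properties.
\begin{enumerate}
\item For a nonempty open set of NN weights, and all $(L,R)$ near $(5,200)$, the model never crashes, while every simulator whose resolution is not divisible by $3$ crashes with probability $1$.
\item For one NN with rational weights, the model never crashes, while the simulator crashes with probability $1$ at every resolution.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Both cars start at rest, with a gap uniform in $[50,100]$.
The front car repeats the accelerations $5,-5,5,-5,5,-5,5,-5,0$ and so travels $20$ every nine periods.
The ego car brakes at $-3$, and its NN has the outputs $(v_1-1,\ 0,\ 1-v_1)$.
Its speeds cycle through $0,5,2$, and it travels $\frac52+\frac72+\frac23=\frac{20}3$ every three periods.
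The gap is therefore periodic and stays in $[30,120]$.
All decisions are strict and the inputs are bounded, so all nearby weights make the same decisions.

The simulator makes these decisions too.
Between two instants of rest, Euler's rule and the trapezoidal rule give the same distance.
The trapezoidal rule is exact except in the step in which the ego car stops.
If $3\nmid M$, the speed at the start of that step is $u=(2M\bmod3)\,h\in\{h,2h\}$.
The rule then overestimates the distance by $hu/2-u^2/6=h^2/3$.
So the gap shrinks by $h^2$ every nine periods, until the cars collide.

(2) We return to the example of Section~2, in which the ego car brakes at $-5$.
Let $\theta=v_2-20$ be uniform on $(0,1)$, and let the initial gap be uniform in $[50,90]$.
Recall that $w=v_2-v_1$ and $e=d-w/2$.
Take the outputs
\begin{align*}
y_{\text{brake}}&=-\relu(22-v_1),\qquad y_{\text{idle}}=-\relu(v_1-22),\\
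y_{\text{acc}}&=e-100-\relu(2\theta+v_1-25)+100\relu(v_1-25).
\end{align*}
At speed $20$ the ego car idles if $e\le100$ and accelerates otherwise.
At speed $25$ it brakes if $e\le100+2\theta$ and accelerates otherwise.
From speed $30$ on it always accelerates, and hence crashes.

Away from the speed limits, one period of the simulator gives $d^+=d+w-a(1-h)/2$, so
\[e^+=e+w+ah/2 .\]
The model is the case $h=0$.
At speed $20$, the value $e$ grows by $\theta$ per period until it equals $100+o$ with $0<o\le\theta$.
The car then accelerates and reaches speed $25$ with $e=100+o+\theta+5h/2$.
It brakes iff
\begin{equation}\label{eq:brake}
o+5h/2\le\theta .
\end{equation}
If it brakes, it returns to speed $20$ with $e=95+o+2\theta<100$.
The next overshoot is then congruent to $o-5$ modulo $\theta$.

In the model~\eqref{eq:brake} always holds, and the gap stays between $40$ and $110$.
For irrational $\theta$, the residues of $o,o-5,o-10,\dots$ modulo $\theta$ are dense in $(0,\theta]$.
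So for every $h>0$ condition~\eqref{eq:brake} eventually fails, and the ego car crashes.
The gap stays below $110$ throughout, so the run does not escape first. \qed
\end{proof}

Part~(1) includes the resolutions $10$ and $100$ compared in~\cite{PTP}, and every higher power of ten.
It shows that the divisibility condition in Theorem~\ref{thm:euler} cannot be dropped, even for generic parameters.
Part~(2) shows that the exceptional null set cannot be dropped.

Overall, discrete actions make the infinite-horizon risk of a neural car controller a computable quantity, also for NNs that violate a given envelope and have no margin of robustness.
The results have limits.
The exponents $\alpha$ and $\beta$ from our proofs shrink exponentially with the number of lattice cells, so we make no claim of practical efficiency.
We do not cover continuous ranges of brake force or reaction time, unbounded gaps, inputs that depend on absolute position, floating-point rounding, or the proportional speed controller of the default \texttt{highway-env} configuration.
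Within these limits, Theorems~\ref{thm:euler} and~\ref{thm:persist} give a concrete rule for matching a simulator to its model: besides being large, its resolution should be a multiple of $M_0$.

\end{document}
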